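\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\mathbf{g}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{The decoding delay of feedback-based linear network coding when the header is not free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender that adapts a network code to feedback must tell the receivers which code it used. This paper studies the cost of that description in decoding delay. The setting is a stream of Bernoulli arrivals, broadcast by linear coding of whole packets over $n\ge2$ independent and identical erasure channels with perfect feedback, at load $1-\eps$. The number of receivers and the erasure probability are fixed. It is shown that if the coding coefficients carry at most $h$ bits per slot, where $\eps^{3/2}\le h\le\eps$, then the smallest mean decoding delay is $\Theta(h^{-1}\log^2(1/\eps))$ as $\eps\to0$. If packets have a fixed length and the description must travel on the broadcast channel itself, the smallest delay is $\Theta(\eps^{-1}\log^2(1/\eps))$. Thus no linear scheme that pays for its header attains the $O(1/\eps)$ delay of single-receiver ARQ, and the loss is a squared logarithm. The lower bound holds over every finite field. The matching scheme works over the binary field and decodes packets out of order.
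\end{abstract}

\section{Introduction}
This paper asks how much of the delay advantage of feedback survives when a coded broadcast is charged for its own control information.

\subsection{Background}
Consider a stream that arrives at a fraction $1-\eps$ of the capacity of an erasure channel. Three approaches to delivering it are relevant here.

{\bf 1. Retransmission:} With one receiver, Automatic Repeat reQuest (ARQ) has mean delay $\Theta(1/\eps)$, which is optimal. Its use of feedback needs no explanation to the receiver, who knows its own erasures.

{\bf 2. Random linear coding:} With several receivers, the coefficients can be drawn from a shared seed. This needs almost no header and achieves capacity. But a receiver typically decodes only when it has caught up with the sender, and the delay is of order $1/\eps^2$ \cite{ssm}.

{\bf 3. Feedback-based coding:} The sender can choose each combination according to what the receivers know. For two receivers, the scheme of \cite{durvy} then has decoding delay $O(1/\eps)$. Sundararajan, Shah and M\'edard \cite{ssm} gave a three-receiver scheme and conjectured the same order for it. The scheme and the conjecture were extended to any number of receivers in \cite{netcod,journal}. In all these schemes, each packet carries a header that identifies the combination, and the header is not counted in the load.

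\subsection{Motivation}
The overhead discussion in \cite{ssm} points out that feedback-based coding can have short headers. For asymptotics in $\eps$, however, short is not enough. If packets have $L$ bits, the spare capacity is of order $L\eps$ bits per slot. A scheme that approaches capacity can therefore afford only about one bit of adaptation in every $1/(L\eps)$ slots.

This places the sender between the second and third approaches. To our knowledge, the bounds available in this regime are $\Omega(1/\eps)$ and $O(1/\eps^2)$. Is so little adaptation useful at all? If so, can it recover the delay of ARQ?

\section{Our contribution}
We determine the order of the optimal decoding delay for the linear schemes of \cite{ssm} under a header budget. Throughout, $\Lambda:=\ln(1/\eps)$. The header rate $h$ is the entropy rate of the coefficient vectors (see Section~\ref{setup}).

\subsection{A lower bound}
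We show that {\bf every linear scheme for two or more receivers has decoding delay $\Omega(\Lambda^2/h)$}, for $\eps^{3/2}\le h\le\eps^{1/2}$ (Theorem~\ref{lower}).

The intuition is as follows. The ranks of two receivers differ by a random walk, which fluctuates on all time scales. We build a statistic of the rank process that detects these fluctuations on $\Theta(\Lambda)$ scales at once. If delays are short, the statistic is insensitive to individual erasures. Then the code can make it differ between the receivers only by carrying a lot of information about their erasures.

\subsection{A matching scheme}
For any fixed number of receivers and $\eps^{3/2}\le h\le\eps$, we give {\bf a scheme with decoding delay $O(\Lambda^2/h)$ that sends its header over the erasure channel itself} (Theorem~\ref{upper}). It rests on the following notion.

\begin{definition}[Lot]
A \emph{lot} of receiver $j$ is a set of packets that every other receiver has decoded, and that $j$ has not fully decoded. Its \emph{deficit} is the number of further independent equations that $j$ needs to decode it.
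\end{definition}

A combination of the packets in a lot of $j$ can be added to any transmission without disturbing the other receivers. Hence lots keep $j$ usefully occupied while the others finish something else.

{\bf Example:} Eight packets are sent uncoded to receivers A and B. Among the first four, A misses one and B misses three. Among the last four, it is the other way round. The sender spends two bits to announce who did worse on each half. It then delivers to both receivers one suitable combination of each half. Now the first half is a lot of B and the second is a lot of A, each with deficit two. In general, $O(m)$ bits turn $K$ packets into lots with deficit of order $\sqrt{mK}$.

\subsubsection*{Related earlier work}
The closest works are \cite{ssm,durvy,netcod,journal}. Their only general lower bound on delay is the single-receiver bound. In-order delivery is studied further in \cite{fu,joshi}, again without a charge for coefficients. Gatzianas, Georgiadis and Tassiulas \cite{ggt} do account for control information. They broadcast the feedback log so that receivers can replay the encoder, at a cost in rate that vanishes as the packet length grows. Trillingsgaard {\it et al.} \cite{tydp} adapt a common-message code once per block and then send the choices to the decoders. They treat a single message and not a stream. Our headers are replayed after the fact, as in these two works. Measuring protocol overhead by information content goes back to Gallager \cite{gallager}.

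Two tools are borrowed. The coordinate-by-coordinate coupling in Lemma~\ref{coupling} is Marton's \cite{marton}. The schedule for merging lots is the binary-counter schedule of Bentley and Saxe \cite{bs}.

\subsubsection*{Implications}
\begin{itemize}
\item {\bf Optimal delay:} For linear schemes with a fixed packet length and an in-band header, the optimal decoding delay is $\Theta(\Lambda^2/\eps)$ (Corollary~\ref{inband}).
\item {\bf Comparison with ARQ:} A linear scheme with delay $O(1/\eps)$ needs header rate $\Omega(\eps\Lambda^2)$. For any fixed packet length, this eventually exceeds the spare capacity. The conjecture of \cite{ssm}, which treats headers as free, is not contradicted.
\item {\bf Field size:} The binary field already gives the optimal order.
\end{itemize}

\subsection{Organization}
Section~\ref{setup} gives the model. Section~\ref{lowersec} proves the lower bound, and Section~\ref{uppersec} presents the scheme. Section~\ref{overhead} treats in-band headers. Sections~\ref{ext} and~\ref{conc} discuss extensions and conclude.

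\section{The setup}\label{setup}
\subsection*{Arrivals, service and feedback}
We use the model of \cite{ssm}. Packets are vectors over a finite field $\mathbb F_q$ and have $L$ bits. They arrive as a Bernoulli process of rate $\lambda$. In each slot, after the arrival, the sender makes one transmission. Each of $n\ge2$ receivers gets it with probability $\mu\in(0,1)$, independently across receivers and slots. The sender learns the outcomes before the next slot. We fix $n$ and $\mu$, put $\lambda=(1-\eps)\mu$, and let $\eps\to0$.

\subsection*{Coding and delay}
In a \emph{linear scheme}, slot $t$ carries a linear combination of the packets that have arrived. Its coefficient vector $\g_t$ may depend on the arrival times so far, on past feedback, and on a shared random seed. Transmissions need not be innovative. A receiver has \emph{decoded} a packet when the packet's unit vector is in the span of the vectors it has received.

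\begin{definition}[Decoding delay]
Let $U_j(t)$ be the number of packets that have arrived but are undecoded at receiver $j$ at the end of slot $t$. The \emph{decoding delay} of a scheme is
\[D:=\max_j\ \limsup_{t\to\infty}\frac1{\lambda t}\sum_{s\le t}\E U_j(s).\]
\end{definition}
By Little's law, this is the mean delay per packet at the worst receiver whenever there is a steady state.

\subsection*{The header}
\begin{definition}[Header rate]
The \emph{header rate} of a linear scheme, in bits per slot, is
\[\limsup_{t\to\infty}\frac1tH(\g_1,\dots,\g_t\mid\text{arrival times, seed}).\]
\end{definition}
No description of the coefficient vectors can have a smaller rate.

\begin{definition}[Self-contained scheme]
A linear scheme is \emph{self-contained} if the following hold.
\begin{enumerate}
\item Some slots have $\g_t=\mathbf0$ and carry $L$ header bits in place of data.
\item For some constant $t_0$ and all $t$, the concatenated header bits of the first $t+t_0$ slots, with the seed, determine $\g_1,\dots,\g_t$.
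\item Each receiver recovers packets, without error, from the seed and its own channel outputs alone.
\end{enumerate}
For such a scheme, a packet counts as decoded only once it has been recovered in this way.
\end{definition}

\section{The lower bound}\label{lowersec}
\begin{theorem}\label{lower}
\it There are $c,\eps_0>0$, depending only on $\mu$, such that the following holds for $\eps<\eps_0$ and $\eps^{3/2}\le h\le\eps^{1/2}$. Every linear scheme for $n\ge2$ receivers, over any finite field, with header rate at most $h$ has
\[D\ge c\,\frac{\ln^2(1/\eps)}{h}.\]
\end{theorem}

\medskip
We first prove three lemmas about a fixed code, and then apply them to a window of an adaptive scheme. In this section, $c$ and $C$ denote positive constants that depend only on $\mu$.

\subsection{Some preliminaries}
Fix slots $1,\dots,N$ with $N\ge2$, and the arrival times of some packets in these slots. Fix vectors $\g_1,\dots,\g_N$, where $\g_i$ involves only packets that arrive by slot $i$. We identify each packet with its unit vector.

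A \emph{pattern} is a set $E\subseteq\{1,\dots,N\}$ of received slots. Let $P_0$ be the law under which each slot is in $E$ independently with probability $\mu$. Define the following:

\medskip
\begin{tabular}{lcp{5in}}
$V(E,t)$&:=&$\spn\{\g_i:i\in E,\ i\le t\}$\\
$\tau_i(E)$&:=&Number of $t\in[i,N]$ with $\g_i\notin V(E,t)$\\
$\delta_k(E)$&:=&Number of $t\le N$ at which packet $k$ has arrived and is not in $V(E,t)$\\
$d_T(E)$&:=&Number of packets $k$ with $\delta_k(E)\ge T$
\end{tabular}
\medskip

Thus $\tau_i$ measures how long a transmission stays unknown, while $\delta_k$ measures how long a packet does. Note that $\tau_i(E)=0$ for $i\in E$, and that $\tau_i$ cannot increase when $E$ grows.

Fix a real function $\Phi$ on $\{1,\dots,N+1\}$ with
\begin{equation}\label{holder}
\Phi(N+1)=0,\qquad|\Phi(t)-\Phi(t')|\le7\sqrt{|t-t'|}.
\end{equation}
Our statistic is the total weight of the innovative receptions:
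\[\Psi(E):=\sum_{t=1}^N\Phi(t)\,\big[\dim V(E,t)-\dim V(E,t-1)\big].\]

\begin{lemma}\label{exchange}
\it For any two patterns,
\[|\Psi(E)-\Psi(E')|\le7\sum_{i\in E'\setminus E}\sqrt{\tau_i(E)}+7\sum_{i\in E\setminus E'}\sqrt{\tau_i(E')}.\]
\end{lemma}
\begin{IEEEproof}
Adding slot $i$ to $E$ raises $\dim V(E,t)$ by one for $i\le t<i+\tau_i(E)$, and leaves it unchanged for other $t$. Hence $\Psi$ changes by $\Phi(i)-\Phi(i+\tau_i(E))$. Add the slots of $E'\setminus E$ one at a time. By (\ref{holder}) and the monotonicity of $\tau_i$, the first sum bounds $|\Psi(E\cup E')-\Psi(E)|$. In the same way, the second bounds $|\Psi(E\cup E')-\Psi(E')|$.
\end{IEEEproof}

\subsection{Connecting unknown transmissions and undecoded packets}
One undecoded packet may appear in many transmissions. The next lemma shows that a few such packets are nevertheless unlikely to keep a large part of any \emph{given} set of transmissions unknown. Divergences are in nats.

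\begin{lemma}\label{few}
\it Let $S$ be a set of slots, and let $E$ be a random pattern that is deterministic outside $S$. Let $I$ be the Kullback--Leibler divergence of the law of $E\cap S$ from its law under $P_0$. For every integer $T\ge1$ and every $\beta\in(0,1]$,
\[\E\,\big|\{i\in S:\tau_i(E)\ge2T\}\big|\le C\Big[\beta|S|+\ln\frac e\beta\ \E d_T(E)+\frac{NI}T\Big].\]
\end{lemma}
\begin{IEEEproof}
Let $s\ge0$ be a multiple of $T$ with $t:=s+2T\le N$, and put $A:=S\cap(s,s+T]$. Each slot counted on the left lies in one such $A$ and has $\g_i\notin V(E,t)$. We bound the number of these slots for one value of $s$.

Call a packet \emph{old} if it arrives by slot $s-T$, and \emph{recent} if it arrives in $(s-T,s+T]$. Let $\mathcal O$ and $\mathcal R$ be the spans of the old and the recent packets. Let $u$ be the number of recent packets not in $V(E,t)$, and let
\[\Delta:=\dim(V(E,t)\cap\mathcal O)-\dim(V(E,s)\cap\mathcal O).\]

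{\it Step 1: A variable of mean one.} Put $F:=E\setminus A$. Choose, as a function of $F$, a set $B$ of recent packets that is a basis of $V(F,t)+\mathcal R$ modulo $V(F,t)$. Since
\[\dim(V(F,t)+\mathcal R)\le\dim V(E,t)+u\le\dim V(F,t)+|A|+u,\]
we have $|B|\le|A|+u$.

For $B'\subseteq B$, let $W_{B'}:=V(F,t)+\spn(B\setminus B')$. Call $i\in A$ \emph{open} if
\[\g_i\notin W_{B'}+\spn\{\g_k:k\in E\cap A,\ k<i\}.\]
Let $o_{B'}$ be the number of open slots, and $r_{B'}$ the number of open slots in $E$. Define $\gamma>0$ by $e^{-\gamma}=1-\mu+\mu/e$. Given $F$, whether $i$ is open depends only on the earlier slots of $A$. So $\exp(\gamma o_{B'}-r_{B'})$ has mean one under $P_0$, given $F$. The same is then true of
\[Z:=(1+\beta)^{-|B|}\sum_{B'\subseteq B}\beta^{|B'|}\exp(\gamma o_{B'}-r_{B'}).\]
By Jensen's inequality, $\E\ln Z\le I$ under the law of $E$.

{\it Step 2: One term of the sum.} Take $B'$ to be the packets of $B$ that are not in $V(E,t)$. Then $|B'|\le u$ and $W_{B'}\subseteq V(E,t)$. So every $i\in A$ with $\g_i\notin V(E,t)$ is open.

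The number $r_{B'}$ is the rank of $\{\g_i:i\in E\cap A\}$ modulo $W_{B'}$. These vectors lie in
\[Y:=V(E,t)\cap(\mathcal O+\mathcal R),\]
and $\dim Y\le\dim(V(E,t)\cap\mathcal O)+\dim\mathcal R$. Let $Y_0\subseteq Y$ be spanned by $V(E,s)\cap\mathcal O$ and the recent packets in $V(E,t)$. Its codimension in $Y$ is at most $\Delta+u$. Also, $V(E,s)\subseteq V(F,t)$, so
\[Y_0\subseteq V(F,t)+\mathcal R=W_{B'}+\spn B'.\]
Therefore $r_{B'}\le\Delta+2u$. Keeping only this term of $Z$ gives
\begin{equation}\label{oneblock}
\gamma\,\big|\{i\in A:\g_i\notin V(E,t)\}\big|\le\ln Z+\beta|A|+\Big(3+\ln\frac1\beta\Big)u+\Delta.
\end{equation}

{\it Step 3: Summing over $s$.} A packet counted in $u$ has $\delta_k\ge T$, and is recent for at most two values of $s$. So the values of $u$ add up to at most $2d_T$.

Call packet $k$ \emph{resolved} at time $t$ if $V(E,t)$ contains a vector whose last nonzero coordinate is $k$. (This is the mirror image of a seen packet in \cite{ssm}.) Then $\dim(V(E,t)\cap\mathcal O)$ is the number of resolved old packets. So $\Delta$ counts the old packets that become resolved in $(s,s+2T]$. Such a packet is undecoded at time $s$, so it has $\delta_k\ge T$. It is counted for at most two values of $s$. Hence the values of $\Delta$ also add up to at most $2d_T$.

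There are at most $N/T$ values of $s$. Taking expectations in (\ref{oneblock}) and summing proves the lemma.
\end{IEEEproof}

\subsection{Comparing two receivers}
\begin{lemma}\label{coupling}
\it Let $P_1,P_2$ be two laws of a pattern. Let $I$ be the sum of their divergences from $P_0$, and let $\mathcal D:=\E_{P_1}\sum_k\delta_k+\E_{P_2}\sum_k\delta_k$. Then
\[|\E_{P_1}\Psi-\E_{P_2}\Psi|\le C\sqrt{I\,(N+\mathcal D+NI\ln N)}.\]
\end{lemma}
\begin{IEEEproof}
{\it Step 1: The coupling.} We generate $E$ and $E'$ together, one slot at a time. For an unrevealed slot $i$, let $\omega_i$ be the mean of $\sqrt{\tau_i}$ under $P_1$, given the revealed part of $E$. Define $\omega_i'$ likewise from $P_2$ and $E'$. At each step, reveal the slot with the \emph{smallest} score $\omega_i+\omega_i'$, breaking ties by index.

Let $p$ be the probability under $P_1$ that this slot is received, given the revealed part of $E$. Define $p'$ likewise. Draw a fresh uniform variable in $[0,1]$. Put the slot in $E$ if the variable is below $p$, and in $E'$ if it is below $p'$.

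For each pattern, its $P_1$-probability given the revealed part of $E$ is a martingale. So, given the joint history at any step, the law of $E$ is $P_1$ conditioned on the revealed part of $E$. The same holds for $E'$. With $\mathrm{kl}$ denoting binary divergence, the chain rule gives
\begin{equation}\label{chain}
\E\sum_{\rm steps}\big[\mathrm{kl}(p\|\mu)+\mathrm{kl}(p'\|\mu)\big]=I.
\end{equation}

The slot $i$ revealed at a step falls in $E'\setminus E$ with probability $(p'-p)^+$. Given this, the mean of $\sqrt{\tau_i(E)}$ is $\omega_i/(1-p)$, because $\tau_i$ vanishes when $i\in E$. For $p<1$ we have
\[\frac{(p'-p)^+}{1-p}\le\frac2{1-\mu}\big(|p-\mu|+|p'-\mu|\big).\]
Indeed, this is clear for $p\le(1+\mu)/2$, and otherwise the right side exceeds one. Slots in $E\setminus E'$ are treated symmetrically. Lemma~\ref{exchange}, the Cauchy--Schwarz inequality, Pinsker's inequality and (\ref{chain}) now give
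\begin{equation}\label{cs}
\E|\Psi(E)-\Psi(E')|\le C\sqrt{I\,\Sigma},
\end{equation}
where $\Sigma$ is the expected sum of the squared scores of the slots, each taken when the slot is revealed.

{\it Step 2: Bounding $\Sigma$.} For $k\ge3$, stop just before the first step whose score is at least $2^k$. Let $S_k$ be the set of unrevealed slots at that moment, or the empty set if there is no such step. Put $s_k:=\E|S_k|$. At most $|S_k|$ steps have score $2^k$ or more, so
\begin{equation}\label{sigma}
\Sigma\le64N+\sum_{k\ge3}4^{k+1}s_k.
\end{equation}
Because the smallest score goes first, \emph{every} slot of $S_k$ has score at least $2^k$ at the stopping time. Hence
\begin{equation}\label{heavy}
2^ks_k\le\E\sum_{i\in S_k}\Big(\sqrt{\tau_i(E)}+\sqrt{\tau_i(E')}\Big).
\end{equation}
Put $T_k:=2^{2k-5}$. With $T$ ranging over powers of two up to $N$,
\[\sqrt{\tau_i}\le2^{k-2}+2\sum_{T\ge T_k}\sqrt T\ \mathbf1\{\tau_i\ge2T\}.\]
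Condition on the history at the stopping time, and apply Lemma~\ref{few} to $E$ and to $E'$, with $S=S_k$ and $\beta=\beta_T:=\beta_0T_k/T$. The expected sum of the two conditional divergences is the part of (\ref{chain}) from the remaining steps, so it is at most $I$. Write $v_T:=\E d_T(E)+\E d_T(E')+NI/T$. Then (\ref{heavy}) gives
\[2^{k-1}s_k\le C\sum_{T\ge T_k}\sqrt T\,\Big[\beta_Ts_k+v_T\ln\frac e{\beta_T}\Big].\]
For a small enough constant $\beta_0$, the terms containing $s_k$ on the right add up to at most $2^{k-2}s_k$. Move them to the left and multiply by $2^k$, to get
\[4^ks_k\le C\sum_{T\ge T_k}\sqrt{T_k/T}\,\ln(eT/T_k)\ Tv_T.\]
For each $T$, the coefficients of $Tv_T$ have a bounded sum over $k$. Also, $\sum_TTd_T\le2\sum_k\delta_k$. So
\[\sum_k4^ks_k\le C\sum_TTv_T\le C(\mathcal D+NI\ln N).\]
Substituting in (\ref{sigma}) and (\ref{cs}) completes the proof.
\end{IEEEproof}

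\subsection{Proof of Theorem~\ref{lower}}
We may assume $D\le\Lambda^2/h$. Let $N$ be the power of two in $[h^{-7/4},2h^{-7/4})$. Only receivers 1 and 2 are used.

{\it Choosing a window.} There is a time $s$ such that
\begin{gather}
\sum_{t=1}^N\E(U_1+U_2)(s+t)\le8ND,\qquad\E(U_1+U_2)(s+N)\le8D,\label{win1}\\
H(\g_{s+1},\dots,\g_{s+N}\mid\g_1,\dots,\g_s,\text{arrival times, seed})\le4hN.\label{win2}
\end{gather}
Indeed, by Markov's inequality, each of the three conditions fails on a set of times of upper density at most $1/4$.

Number the slots of this window $1,\dots,N$. Restrict their coefficient vectors to the packets that arrive in the window. Earlier transmissions restrict to zero, so a decoded packet of the window remains decoded in the restricted code. Let $E_1,E_2$ be the patterns of the two receivers in the window.

The rank $\dim V(E_j,N)$ is at least the number of arrivals in the window minus $U_j(s+N)$. So the expected number of receptions that are not innovative in the restricted code, summed over both receivers, is at most
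\begin{equation}\label{waste}
2\eps N+8D.
\end{equation}

{\it Choosing $\Phi$.} For each power of two $T\in[h^{-1},h^{-5/4}]$, cut $[1,N+1]$ into intervals $J$ of length $T$. There are at least $c\Lambda$ such scales. For $t\in J$, let $\phi_J(t)$ be $T^{-1/2}$ times the distance from $t$ to the nearer end of $J$. Put $\phi_J=0$ outside $J$. Define
\[X_J:=\sum_t\phi_J(t)\big(\mathbf1\{t\in E_1\}-\mathbf1\{t\in E_2\}\big).\]
Let $\sigma_J=1$ if $X_J\ge0$ and $\sigma_J=-1$ otherwise, and set $\Phi:=\sum_J\sigma_J\phi_J$.

Scale $T$ contributes at most $\min(|t-t'|/\sqrt T,\sqrt T)$ to $|\Phi(t)-\Phi(t')|$. Summing two geometric series gives (\ref{holder}). Likewise, $|\Phi|\le2h^{-5/8}$.

The summands of $X_J$ are independent and centered, so $\E X_J^2\ge cT^2$ and $\E X_J^4\le CT^4$. By H\"older's inequality, $\E|X_J|\ge cT$. If all receptions were innovative, then $\Psi(E_1)-\Psi(E_2)$ would equal $\sum_J|X_J|$. By (\ref{waste}), therefore,
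\begin{equation}\label{signal}
\E[\Psi(E_1)-\Psi(E_2)]\ge cN\Lambda-2h^{-5/8}(2\eps N+8D)=cN\Lambda-o(N).
\end{equation}
The last step uses $\eps h^{-5/8}\le\eps^{1/16}$ and $Dh^{-5/8}/N\le\Lambda^2h^{1/8}\le\Lambda^2\eps^{1/16}$.

{\it Applying Lemma~\ref{coupling}.} Let $\mathcal C$ consist of the arrival times, the seed, all coefficient vectors up to the end of the window, and the signs $\sigma_J$. Given $\mathcal C$, the restricted code and $\Phi$ are fixed. Let $P_j$ be the conditional law of $E_j$.

The mean divergence of $P_j$ from $P_0$ is the mutual information between $E_j$ and $\mathcal C$. The pattern $E_j$ is independent of the variables conditioned on in (\ref{win2}), and there are at most $2hN$ signs. So this mutual information is at most $6hN$. By (\ref{win1}), the mean of $\mathcal D$ is at most $8ND$. Apply Lemma~\ref{coupling} given $\mathcal C$, and average using the Cauchy--Schwarz inequality:
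\[\E[\Psi(E_1)-\Psi(E_2)]\le CN\sqrt{h+hD+h^2N\ln N}.\]
Since $h+h^2N\ln N\to0$, comparison with (\ref{signal}) gives $hD\ge c\Lambda^2$. \hfill$\blacksquare$

\section{A coding scheme that meets the bound}\label{uppersec}
\begin{theorem}\label{upper}
\it For each $n\ge2$ and $\mu\in(0,1)$, there are $C,\eps_0>0$ such that the following holds for $\eps<\eps_0$ and $\eps^{3/2}\le h\le\eps$. For every finite field and packet length, there is a deterministic self-contained linear scheme with header rate at most $h$ and
\[D\le C\,\frac{\ln^2(1/\eps)}{h}.\]
\end{theorem}

\subsection{An intuitive description}
The sender handles $K$ packets per round. All receivers decode them within the round, except that each receiver is left with one new lot. The total deficit in a receiver's lots follows a random walk, which absorbs the fluctuations of its channel.

Each lot holds up to $K$ undecoded packets, so lots must not accumulate. Every $\ell$ rounds, for each power of two $\ell$, the sender clears the lots of the last $\ell$ rounds and creates a single lot in their place. Their combined deficit is typically of order $\sqrt{\ell K}$. By the example above, the replacement costs about $\ell$ bits. With $O(\Lambda)$ values of $\ell$, there are $O(\Lambda)$ header bits per round and $O(\Lambda)$ lots at any time. So $K$ should be of order $\Lambda/h$, and the delay is of order $K\Lambda$.

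\subsection{Formal description of the algorithm}
The constants $C_1,C_2,C_3,\Gamma$ will be chosen large, in this order. Constants in $O(\cdot)$ depend on $n$, $\mu$ and the constants already chosen. They do not depend on $\Gamma$ until the last line of the proof.

Let $R$ and $K$ be the powers of two in $[8/\eps,16/\eps)$ and $[\Gamma\Lambda/h,2\Gamma\Lambda/h)$ respectively. Put
\[P:=\lceil K/\mu\rceil,\qquad M:=(R+3)P,\qquad a:=\sqrt{K\Lambda},\qquad b:=\sqrt{RK\Lambda}.\]
For $\Gamma\ge16$ and small $\eps$,
\begin{equation}\label{sizes}
\Lambda^2\le a\le b,\qquad R\Lambda\le b\le4K/\sqrt\Gamma,\qquad M\le\eps^{-3}.
\end{equation}

For a power of two $m\le K$, let $e_1,\dots,e_n$ be independent Binomial$(K/m,1-\mu)$ variables, and define
\[y(m):=\frac m{n-1}\,\E\big[\max_je_j-e_1\big].\]
The expectation lies between $\frac12\E|e_1-e_2|$ and $n\E|e_1-e_2|$. Hence
\begin{equation}\label{yield}
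y(m)=\Theta(\sqrt{mK}).
\end{equation}

Time is divided into \emph{epochs} of $M$ slots. An epoch has rounds $0,1,\dots,R$ and a closing round. Each round has $P$ data slots and is followed by a header. Leftover slots at the end of the epoch are idle.

To \emph{mix} a set of packets means to add a uniformly random linear combination of them to the transmission. Random choices come from the seed, which we will fix later. The sender tracks decoding using only the equations of the current epoch.

For $1\le r\le R$, let $\ell_r$ be the largest power of two that divides $r$. A lot is \emph{due} in round $r$ if it was created in a round strictly between $r-\ell_r$ and $r$. A receiver's \emph{current lot} is its newest due lot, if it has one, and otherwise its newest lot. A lot ceases to exist once it is decoded.

\medskip
\noindent{\it \underline{Round $r$}}
\begin{enumerate}
\item {\it Take a batch:} Take the $K$ oldest waiting packets. If there are fewer, pad with dummy packets, which are treated as unknowns. Let $z_r$ be the largest total deficit of the due lots of one receiver, except that $z_0:=C_2b$. Let $m_r\le K$ be the least power of two with $y(m_r)\ge z_r+C_1a$.
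\item {\it Send and label:} Send each packet of the batch once, uncoded. Cut the batch into $m_r$ equal pieces. Label each piece with the receiver that missed most of it, breaking ties uniformly. The pieces with label $i$ form \emph{group $i$}.
\item {\it Create lots:} For $i=1,\dots,n$ in turn, mix group $i$ until all receivers other than $i$ have decoded it. During this phase, also mix the current lot of each receiver $j\ne i$ that has already decoded group $i$. At the end of the phase, group $i$ becomes a lot of $i$, unless $i$ has decoded it too.
\item {\it Serve lots:} In the remaining data slots, mix the current lot of every receiver.
\item {\it Send the header:} It contains the number of real packets in the batch, $m_r$ and the labels. It lists the receiver, group and slot of each decoding of a group in this round. It also has a stop flag, and the parity of the number of successful epochs so far.
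\end{enumerate}
No lots are mixed in round 0. The closing round consists of steps 4 and 5 only.

In steps 3 and 4, at most one of the sets being mixed is undecoded at any given receiver. So each reception gives that receiver an equation on at most one group.

The sender sets the stop flag, and idles for the rest of the epoch, in the following cases:
\begin{itemize}
\item step 3 did not finish within the round;
\item a due lot survived its round, or a lot survived the closing round;
\item the next $m_r$ does not exist, or would make $\sum_rm_r$ exceed $C_3R\Lambda$.
\end{itemize}
The epoch \emph{fails} if the flag is set, or if some receiver cannot read some header. Otherwise it \emph{succeeds}. The sender knows the outcome from feedback. The packets of a failed epoch return to the head of the waiting line.

\subsection{Transporting the header}
An epoch has at most $n^2(R+1)$ decodings of groups, each described by $O(\Lambda)$ bits. With the cap on $\sum_rm_r$, its headers therefore contain $O(R\Lambda)$ bits. These bits, with those of earlier epochs and the seed, determine all coefficient vectors. So the header rate is $O(\Lambda/K)=O(h/\Gamma)$, which is at most $h$ for large $\Gamma$.

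Each header is cut into cells of $\lceil\Lambda\rceil$ bits, with one extra bit that marks the last cell. A cell is sent at one bit per slot, using a random binary linear code of length $w$. A given receiver fails to determine it with probability at most $2^{\lceil\Lambda\rceil+1}(1-\mu/2)^w$. For a suitable $w=O(\Lambda)$, this is at most $\eps^{20}$. The headers of an epoch thus take $O(R\Lambda)$ slots. For large $\Gamma$ this is at most $P$, so everything fits in the epoch.

Epochs start at fixed times and rounds have a fixed length, so a receiver can locate the cells one after another. If it cannot determine a cell, it ignores the rest of the epoch. It then resumes with the next epoch.

The parity bit keeps the numbering of packets in step. Suppose a receiver reads the first header of two epochs, and of none in between. The epochs in between have failed. So the parity has changed exactly when the earlier of the two epochs succeeded, and in that case the receiver has read all its packet counts. The scheme is therefore self-contained.

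\subsection{Properties of the coding scheme}
\begin{lemma}\label{success}
\it The constants can be chosen so that, for small $\eps$, an epoch fails with probability at most $\eps^{10}$.
\end{lemma}
\begin{IEEEproof}
Let $\Xi_j(r)$ be $\mu Pr$ minus the number of data slots that $j$ receives in rounds $1,\dots,r$. Let $\theta_{j,r}$ be the difference between the largest and smallest values of $\Xi_j$ on $[r-\ell_r,r-1]$. In a given round, let $e_{ji}$ be the number of packets of group $i$ that $j$ misses in step 2. The Appendix shows that, with probability at least $1-\eps^{10}$, all of the following hold.
\begin{enumerate}
\item[(a)] In any interval of data slots within a round, each receiver gets $\mu$ times the length, up to $O(a)$.
\item[(b)] While a receiver has not decoded a group, it gets $O(\Lambda)$ non-innovative equations on that group in total.
\item[(c)] In each round $r$, $e_{ii}-e_{ji}=y(m_r)+O(a)$ for all $j\ne i$.
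\item[(d)] For each $j$, $\max_r|\Xi_j(r)|=O(b)$ and $\sum_r\theta_{j,r}^2=O(RK\Lambda)$.
\item[(e)] Every receiver determines every cell.
\end{enumerate}
Assume these. We show by induction on the rounds that the stop flag is never set. Call the total deficit of a receiver's lots its \emph{stock}, and let $S_j(r)$ be the stock of $j$ after round $r$.

{\it One round.} Write $y=y(m_r)$ and $f_i:=\max_{j\ne i}e_{ji}$. By (c),
\[e_{ji}=f_i+O(a)\quad(j\ne i),\qquad e_{ii}=f_i+y+O(a).\]
Counting the erasures of one receiver in step 2 gives $\sum_if_i=(1-\mu)K-y+O(a)$. By (a) and (b), phase $i$ takes $f_i/\mu+O(a)$ slots, provided that many remain. Since $y\ge C_1a$ with $C_1$ large, all phases fit in the round, and $y/\mu+O(a)$ slots are left for step 4.

Consequently, each new lot has deficit $y+O(a)$. Each receiver spends $O(a)$ receptions on its lots in step 3, and has $y+O(a)$ receptions in step 4. In particular, throughout round $r\ge1$,
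\begin{equation}\label{dip}
\text{stock of }j\ \ge\ S_j(r-1)-O(a).
\end{equation}

{\it Due lots are cleared.} Suppose all due lots have been cleared up to round $r-1$. A surviving lot then comes from a round whose number is obtained from $r-1$ by setting some of its lowest binary digits to zero. So each receiver has at most $\log_2R+2$ lots. By (b), clearing the due lots in round $r$ takes at most $z_r+O(\Lambda^2)$ receptions. Step 4 supplies at least $z_r+C_1a-O(a)$, which suffices for large $C_1$.

{\it The stock stays positive.} After round 0, and while the stock is positive, every reception in a data slot is an equation on an undecoded group. Rounds $r'+1,\dots,r$ involve $O(r-r'+\Lambda)$ groups. So (b) and a count of degrees of freedom give, for $0\le r'<r$,
\begin{equation}\label{conserve}
S_j(r)-S_j(r')=\Xi_j(r)-\Xi_j(r')+O\big((r-r')\Lambda+a\big).
\end{equation}
By (d) and (\ref{sizes}), this is $O(b)$, with a constant independent of $C_2$. Also, $S_j(0)\ge C_2b$. For large $C_2$, (\ref{dip}) shows that the stock stays positive through the next round. By (\ref{yield}) we have $S_j(0)=O(b)$, and hence $S_j(r)=O(b)$.

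{\it The labels fit the budget.} Consider the lots of $j$ created up to round $r-\ell_r$. They are not due in any round strictly between $r-\ell_r$ and $r$. In those rounds, they are served only when $j$ has no newer lot. So at the start of round $r$, their total deficit is at least the smallest stock that $j$ has had since the end of round $r-\ell_r$. The rest of the stock is due. By (\ref{dip}) and (\ref{conserve}),
\[z_r\le\max_j\theta_{j,r}+O(\ell_r\Lambda+a)=O(b).\]
For large $\Gamma$, (\ref{sizes}) and (\ref{yield}) show that $m_r$ exists and is $O((z_r+a)^2/K)$. This also holds for $r=0$. Using (d) and $\sum_r\ell_r^2=O(R^2)$, we get
\[\sum_rm_r=O\Big(\frac{b^2+RK\Lambda+R^2\Lambda^2+Ra^2}K\Big)=O(R\Lambda).\]
This fixes $C_3$.

Finally, each receiver gets $K+O(a)$ receptions in the closing round and needs $O(b)$. For large $\Gamma$, no lot survives.
\end{IEEEproof}

\subsection{Delay performance}
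{\it Proof of Theorem~\ref{upper}:} Whether an epoch fails depends only on its erasures and its seed. (A linear code's ability to correct erasures does not depend on the bits it carries, and we use fixed-length fields for the packet counts.) By Lemma~\ref{success}, some seed has failure probability $p\le\eps^{10}$. Use this seed in every epoch. The scheme is now deterministic, and failures are independent across epochs.

Let $Q(t)$ be the number of packets that have arrived by time $t$ and have not yet been taken by a round of a successful epoch. Any other undecoded packet is in the current batch, or was in a lot when the last header was sent. Hence
\begin{equation}\label{total}
U_j(t)\le Q(t)+K(\log_2R+3).
\end{equation}

The nominal service rate is
\[\nu:=(R+1)K/M\ge\mu(1-\eps/2)=\lambda+\mu\eps/2.\]
In a successful epoch, round $r$ starts $rM/(R+1)+O(K)$ slots after the epoch does. It either takes $K$ packets or empties the line. Let $A(s,t)$ count the arrivals in $(s,t]$, and let $F(s,t)$ count the failed epochs that meet this interval. Looking back to the last time the line was empty,
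\[Q(t)\le O(K)+\max_{s\le t}\Big[A(s,t)-\Big(\lambda+\frac{\mu\eps}4\Big)(t-s)\Big]+\max_{s\le t}\Big[MF(s,t)-\frac{\mu\eps}4(t-s)\Big].\]

We use Kingman's bound \cite{kingman}: a random walk started at zero, whose i.i.d.\ steps have mean $-\eta<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\eta)$. So the first maximum has mean $O(1/\eps)$. An interval that meets $k$ epochs has length at least $(k-2)M$. Applying the bound to the failure indicators, the second maximum has mean at most $M(2p+O(p/\eps))=o(1)$.

Thus $\E Q(t)=O(K)$ for all $t$, and (\ref{total}) gives $D=O(K\Lambda)=O(\Lambda^2/h)$. \hfill$\blacksquare$

\section{Overhead}\label{overhead}
When the header travels in-band, the budget need not be imposed. It follows from stability.

\begin{corollary}\label{inband}
\it Fix $n\ge2$, $\mu\in(0,1)$, the field and the packet length $L$. As $\eps\to0$, the smallest decoding delay of a self-contained linear scheme is $\Theta(\eps^{-1}\ln^2(1/\eps))$.
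\end{corollary}
\begin{IEEEproof}
The upper bound is Theorem~\ref{upper} with $h=\eps$.

For the lower bound, suppose $D<\infty$. The backlog of receiver 1 in degrees of freedom is at most $U_1(t)$, and falls by at most one per slot. Since its mean has a bounded time average, its mean at time $t$ is $o(t)$. So the receiver's mean rank is $\lambda t-o(t)$. This rank is at most $\mu$ times the mean number of data slots.

Hence the mean number of header slots up to time $t$ is at most $\eps t+o(t)$. Their concatenated contents have entropy at most $L\eps t+o(t)$. The header rate is thus at most $L\eps$, and Theorem~\ref{lower} applies with $h=L\eps$.
\end{IEEEproof}

\begin{remark}
A receiver knows its own erasures, and needs only the vectors of the slots it receives. This can reduce the cost by at most a constant factor. Condition on the arrival times and the seed. Over the first $t$ slots, let $G$ be all the vectors, $E_j$ the pattern of receiver $j$, and $G_j$ the vectors it receives. Each $\g_s$ is chosen before the erasures of slot $s$, so
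\[H(G_j\mid E_j)\ge\mu\sum_sH(\g_s\mid\g_1,\dots,\g_{s-1},E_j)=\mu H(G\mid E_j).\]
Since $E_1$ and $E_2$ are independent, $I(G;E_1)\le H(G\mid E_2)$. Therefore
\[H(G)\le\frac{H(G_1\mid E_1)+H(G_2\mid E_2)}\mu.\]
\end{remark}

\section{Applications and further extensions}\label{ext}
The in-order delivery delay of \cite{ssm} is at least the decoding delay, so Theorem~\ref{lower} applies to it. Theorem~\ref{upper} does not, since a lot may remain undecoded for a whole epoch. The lower bound also holds with delayed or lossy feedback, which a sender with perfect feedback can simulate.

We have not treated nonlinear codes, or codes that split packets into parts. We have not optimized the dependence on $n$. In Corollary~\ref{inband} the packet length is fixed, so for long packets the corollary matters only very close to capacity.

\section{Conclusions}\label{conc}
For linear coding to a fixed number of independent, identical receivers, a header that fits in the spare capacity reduces the decoding delay from order $1/\eps^2$ to order $\eps^{-1}\log^2(1/\eps)$, and no further. Both logarithms come from the range of time scales on which the receivers drift apart. In our scheme, each scale takes a share of the header, and each holds its own undecoded packets.

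\appendix[Proof of properties (a)--(e)]
The position of each round depends only on the past. We may therefore draw the erasures of the data slots of all rounds in advance. Each bound below holds except with probability $O(\eps^{20})$. By (\ref{sizes}) there are $O(\eps^{-6})$ bounds, so a union bound completes the proof.

(a) This is Hoeffding's inequality, since the intervals have length at most $P$.

(b) When a receiver lacks $d\ge1$ equations on a group, a random equation is non-innovative with probability $q^{-d}\le2^{-d}$. So the total number $X$ of such equations is dominated by a sum of independent geometric variables, and
\[\E(3/2)^X\le\prod_{d\ge1}\frac{1-2^{-d}}{1-\frac32\,2^{-d}}<\infty.\]
Apply Markov's inequality.

(c) The value $m_r$ is fixed before step 2. Let $e_1,\dots,e_n$ be the erasure counts on one piece. That piece contributes $(e_i-e_j)\mathbf1\{\text{label}=i\}$ to $e_{ii}-e_{ji}$. By symmetry, the mean contribution is $\E[\max_ke_k-e_1]/(n-1)$. The contributions of different pieces are independent. Each is at most $|e_i-e_j|$ in magnitude, and so is sub-Gaussian with variance parameter $O(K/m_r)$. Their sum is therefore $y(m_r)+O(\sqrt{K\Lambda})$.

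(d) The first bound is the maximal form of Hoeffding's inequality. The same inequality gives $\E\exp(c\,\theta_{j,r}^2/(\ell_rK))\le2$ for a constant $c>0$. At most $R/\ell$ rounds have $\ell_r=\ell$. Their intervals are disjoint, so the corresponding $\theta_{j,r}$ are independent. Markov's inequality gives
\[\sum_{r:\ \ell_r=\ell}\theta_{j,r}^2=O\big(\ell K(R/\ell+\Lambda)\big).\]
Summing over the powers of two $\ell\le R$ gives $O(RK\Lambda)$.

(e) There are $O(R)$ cells, and a receiver misses each with probability at most $\eps^{20}$.

\begin{thebibliography}{99}
\bibitem{ssm} J.~K. Sundararajan, D.~Shah and M.~M\'edard, ``Feedback-based online network coding,'' arXiv:0904.1730, 2009.
\bibitem{durvy} M.~Durvy, C.~Fragouli and P.~Thiran, ``Towards reliable broadcasting using ACKs,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{netcod} J.~K. Sundararajan, P.~Sadeghi and M.~M\'edard, ``A feedback-based adaptive broadcast coding scheme for reducing in-order delivery delay,'' in \emph{Proc. NetCod}, 2009.
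\bibitem{journal} J.~K. Sundararajan, D.~Shah, M.~M\'edard and P.~Sadeghi, ``Feedback-based online network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{fu} A.~Fu, P.~Sadeghi and M.~M\'edard, ``Dynamic rate adaptation for improved throughput and delay in wireless network coded broadcast,'' arXiv:1208.3806, 2012.
\bibitem{joshi} G.~Joshi, Y.~Kochman and G.~Wornell, ``Throughput-smoothness trade-offs in multicasting of an ordered packet stream,'' arXiv:1405.3697, 2014.
\bibitem{ggt} M.~Gatzianas, L.~Georgiadis and L.~Tassiulas, ``Multiuser broadcast erasure channel with feedback -- capacity and algorithms,'' arXiv:1009.1254, 2010.
\bibitem{tydp} K.~F. Trillingsgaard, W.~Yang, G.~Durisi and P.~Popovski, ``Common-message broadcast channels with feedback in the nonasymptotic regime: Full feedback,'' arXiv:1706.07731, 2017.
\bibitem{gallager} R.~G. Gallager, ``Basic limits on protocol information in data communication networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.
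\bibitem{marton} K.~Marton, ``A measure concentration inequality for contracting Markov chains,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{bs} J.~L. Bentley and J.~B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol.~1, 1980.
\bibitem{kingman} J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, 1962.
\end{thebibliography}
\end{document}
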